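# What Does TwoNN Measure Inside a Deep Network? A Minimum-Cut Law for Jacobian Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Layerwise TwoNN estimates often increase with depth, although a Lipschitz network cannot increase the dimension of its data. We identify the quantity that these estimates follow in feedforward networks with bounded monotone activations, such as clipped ReLU, and inputs from a smooth manifold. The weights are arbitrary bounded numbers plus independent Gaussian perturbations of size at least $\delta$. Each earlier layer defines a radius through the singular values of the Jacobian from that layer to the measured one. We prove that, with high probability, the nearest-neighbor distance equals the smallest of these radii up to two factors. One is a polynomial of absolute degree in width, depth, $1/\delta$ and the regularity bounds. The other is the covering number of the layers at one inverse-polynomial scale. The lower bound holds at every sample size, and the upper bound once the sample size exceeds the product of the two factors. Layers need not be invertible or identically distributed. For nondegenerate Jacobians, pooled TwoNN averaged over a long enough range of subsample sizes therefore reports the harmonic mean number of singular directions resolved at the minimizing layer. This number exceeds the data dimension only when a hidden layer attains the minimum. Every finite sequence of positive integers occurs as a limiting layerwise profile, even for data on a circle.

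## 1 Introduction

TwoNN converts ratios of neighbor distances into a dimension (Facco et al., 2017). Across the layers of a trained network, such estimates typically climb and then decline (Ansuini et al., 2019; Recanatesi et al., 2019). Population dimension cannot climb under Lipschitz maps, so the curve must record something else (Schulte & Rügamer, 2026).

Anonymous (2026) determines what pooled TwoNN records on high-dimensional Gaussian and spherical data. For a Gaussian, the sample size selects a scale, and the estimate is a smoothed count of covariance eigenvalues above that scale. The same paper finds that neural representations fall systematically below this prediction. It also produces a rise and fall from linear changes of coordinates. We take up the question behind both observations: *which spectrum does TwoNN count after the data have passed through a nonlinear network?*

The end-to-end Jacobian cannot be the whole answer. Its rank along a $d$-dimensional data manifold is at most $d$, and it does not see distant inputs that the network folds together. Our answer uses the Jacobians from all earlier layers. Let $J_{k,L}(x)$ be the Jacobian from layer $k$ to the measured layer $L$ at input $x$, restricted to the tangent space when $k=0$. Write $s_1\ge s_2\ge\cdots$ for singular values, and define

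$$
e_N(J)=\max_{j\ge1}\left(\frac{s_1(J)\cdots s_j(J)}{N}\right)^{1/j},
\qquad
r_N(x)=\min_{0\le k\le L}e_N\{J_{k,L}(x)\}. \tag{1}
$$

Up to an absolute factor, $e_N(J)$ is the smallest radius at which $N$ balls cover the image of the unit ball under $J$ (Gordon et al., 1987). We call $k$ a *cut*.

Our main theorem shows that the nearest of $n$ independent points lies at distance $r_n(x)$, up to the two factors described in the abstract. The weights may come from any training procedure, provided each is then slightly perturbed. Some perturbation is necessary (Remark 4.3).

The proof follows a pair of inputs through the network. Consider the layer at which they come together for the last time. The perturbation of that layer randomizes their displacement, and the later Jacobian controls how close they can end. This bounds the distance from below. For the upper bound, we show that at a minimizing cut, the trajectories needed to produce close neighbors stay within the range of the linear approximation. Both steps require control of long Jacobian products without a loss at each layer. We obtain it from a triangular factorization.

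**Contributions.**

1. We prove a finite-depth minimum-cut law for neighbor distances in perturbed networks with arbitrary weights. We also show that nearest neighbors come together at a nearly minimizing layer.
2. We derive a Jacobian target, with a finite-sample error bound, for subsample-averaged TwoNN and for widely separated neighbor orders on one shared cloud.
3. We show that the target can exceed the data dimension only through large stretching, and we realize every integer profile.

## 2 Neighbor-ratio estimators and Jacobian cuts

**Network.** For $x\in\mathbb R^D$, put $h_0=x$ and

$$
u_m=A_mh_{m-1}+b_m,\qquad h_m=\varphi_m(u_m),\qquad m=1,\dots,L,
$$

where $A_m$ is $D\times D$ and $\varphi_m$ acts coordinatewise. To study an intermediate layer, truncate the network there. Fix $K\ge2$ and $0<\delta\le1$.

**(A1) Data.** The input law $\mu$ has density at most $K^d$ on a compact $d$-dimensional submanifold $\mathcal X\subset[-K,K]^D$, with $d\ge1$. Near each $x$, the manifold is a graph over its tangent space $T_x$. Precisely, there is a $C^1$ map $\chi_x:\{v\in T_x:|v|<1/K\}\to\mathcal X$ such that

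$$
\chi_x(0)=x,\qquad \chi_x(v)-x-v\perp T_x,\qquad \|\mathrm D\chi_x(v)-I|_{T_x}\|\le K|v|,
$$

and its image contains every point of $\mathcal X$ at distance less than $1/K$ from $x$.

**(A2) Activations.** Each neuron has a continuous activation $\varphi:\mathbb R\to[-K,K]$ and an open *active interval*, possibly empty or unbounded. On that interval, $K^{-1}(1+|t|)^{-3}\le\varphi'(t)\le K$ and $\log\varphi'$ is $K$-Lipschitz. On each component of its complement, $\varphi$ is constant. Finite endpoints of the interval are called *kinks*.

**(A3) Parameters.** All weights and biases are independent Gaussians, with arbitrary means in $[-K,K]$ and standard deviations in $[\delta,K]$. The evaluation sample is independent of them.

Any bounded density on a closed $C^2$ submanifold satisfies (A1) for some $K$. Assumption (A2) includes clipped ReLU, hard tanh, arctangent and softsign. Constant neurons allow the width to vary. An ordinary ReLU network is covered on the event that its activations on $\mathcal X$ stay below $K$, since clipping then changes nothing.

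**Cuts.** Let $B_0$ be the orthogonal projection onto $T_x$, and let $B_m=\operatorname{diag}\varphi_m'(u_m)$. Define

$$
J_{k,m}=B_mA_mB_{m-1}\cdots A_{k+1}B_k,\qquad J_{k,k}=B_k.
$$

For $r>0$, put

$$
\Phi(J,r)=\prod_j\max\{1,s_j(J)/r\}=\max_{0\le j\le D}\frac{s_1(J)\cdots s_j(J)}{r^j}.
$$

For $1\le N\le N'$, the definitions give

$$
e_N(J)\le r\iff\Phi(J,r)\le N,
\qquad
\frac N{N'}\,r_N\le r_{N'}\le r_N. \tag{2}
$$

Thus the scale at a cut solves $\sum_j\log_+(s_j/r)=\log N$. This is a hard-threshold analogue of the Gaussian equation of Anonymous (2026), with $JJ^\top$ in place of the covariance.

**Estimators.** Take iid inputs $X_0,\dots,X_n$, and measure distances between their images under $h_L$. Let $n=\ell n_0$, with integers $\ell\ge2$ and $n_0\ge1$. Write $\operatorname{Av}_i$ for the average over the $n+1$ anchors, and $R_{i,\ell}$ for the $\ell$th neighbor distance of anchor $i$.

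Let $\tau_m$ be the mean log ratio of second to first neighbor distance, averaged over all subsamples of $m+1$ points. Up to the factor $m/(m+1)$, pooled TwoNN on one subsample is the reciprocal of its mean log ratio. We study

$$
\widehat d_{\rm dec}=\frac{\log\ell}{\sum_{m=n_0+1}^{n}\tau_m/m},
\qquad
\widehat d_{1,\ell}=\frac{\log\ell}{\operatorname{Av}_i\log(R_{i,\ell}/R_{i,1})}. \tag{3}
$$

The first is a harmonic average of the decimation curve of Facco et al. (2017). The second uses the general-order ratios of Denti et al. (2022).

## 3 Minimum-cut laws

### 3.1 Neighbor radii

For a failure probability $0<\varepsilon<1/2$, set

$$
\Pi=\frac{KDL}{\delta\varepsilon},\qquad \rho=\Pi^{-C_1},\qquad M=\Pi^{C_2},
$$

where $0<C_1<C_2$ are absolute constants fixed in the proof. For each $0\le m<L$, cover $h_m(\mathcal X)$ by as few balls of radius $1/M$, centered in that set, as possible. Let $\mathcal N$ be the largest number needed. A volume comparison gives $\mathcal N\le M^{2D}$ for every network.

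The *entry layer* $\kappa(x,y)$ is the least $k\in\{0,\dots,L\}$ such that $|h_m(y)-h_m(x)|<\rho$ for all $k\le m<L$.

**Theorem 3.1 (Minimum-cut radius law).** *Assume (A1)–(A3). Let $X,Y_1,\dots,Y_n$ be iid with law $\mu$. Fix $1\le\ell\le n$, put $N=n/\ell$, and let $R_\ell$ be the $\ell$th smallest of the distances $|h_L(Y_i)-h_L(X)|$. With probability at least $1-\varepsilon$ over the parameters and the sample, the following hold.*

*(a) $R_\ell\ge r_N(X)/M$.*

*(b) If $N\ge M\mathcal N$, then $R_\ell\le M\,r_{N/\mathcal N}(X)\le M\mathcal N\,r_N(X)$.*

*(c) If $\ell=1$ and $n\ge M\mathcal N$, then the entry layer $\kappa$ of any nearest neighbor satisfies*

$$
e_n\{J_{\kappa,L}(X)\}\le M^2\mathcal N\,r_n(X).
$$

The singular values in (1) can be exponentially large or small in depth, can vary with the input, and can vanish. In contrast, $\log M$ grows only logarithmically in depth and width. The number $\mathcal N$ describes a single coarse scale, while $r_N$ can be arbitrarily small.

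Part (c) gives the minimizing cut a geometric meaning. If the input cut exceeds the minimum by more than $M^2\mathcal N$, then the nearest neighbor was at least $\rho$ away at some earlier layer. The network has brought it next to the anchor.

### 3.2 Pooled estimators

Suppose $r_N(x)>0$. By (1), $\log r_N(x)$ is piecewise linear in $\log N$. Away from finitely many breakpoints, its slope is $-1/j_N(x)$, where

$$
j_N(x)=\#\{j:s_j(J_{k,L}(x))>r_N(x)\}\quad\text{at a minimizing cut }k.
$$

Define the *cut dimension* as the harmonic mean of these counts:

$$
\frac1{d_{\rm cut}}
=\operatorname{Av}_i\frac1{\log\ell}\int_{n_0}^{n}\frac{\mathrm dN}{N\,j_N(X_i)}
=\frac{\operatorname{Av}_i\log\{r_{n_0}(X_i)/r_n(X_i)\}}{\log\ell}. \tag{4}
$$

It is computed from Jacobians alone and uses no distance between data points.

**Theorem 3.2 (Shared-cloud cut law).** *Assume (A1)–(A3). There are absolute constants $c,C>0$ with the following property. Fix $0<\varepsilon<1/2$ and $\Lambda\ge1$, and define $M,\mathcal N$ with $c\varepsilon/\Lambda^2$ in place of $\varepsilon$. With probability at least $1-\varepsilon$, if*

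$$
n_0\ge M\mathcal N\qquad\text{and}\qquad\operatorname{Av}_i\log^2r_n(X_i)\le\Lambda^2, \tag{5}
$$

*then both estimators in (3) satisfy*

$$
\left|\frac1{\widehat d}-\frac1{d_{\rm cut}}\right|\le\frac{C\log(M\mathcal N)}{\log\ell}.
$$

The second condition in (5) excludes vanishing Jacobians, which can create duplicate points. The bound $\Lambda$ enters only through $M$.

Suppose that $K$ and $D$ are fixed and that $L$, $1/\delta$, $1/\varepsilon$ and $\Lambda$ are at most powers of $\log n$. The error is then $O(\log\log n/\log\ell)$, so a subsampling ratio $\ell=n^{o(1)}$ can suffice. For general width, if $\mathcal N\le M^q$, the error is at most $C(q+1)\log M/\log\ell$. In that case width enters only logarithmically.

## 4 Layerwise profiles and population dimension

At the input cut, $j_N\le d$. A count above $d$ therefore requires a hidden cut to attain the minimum. The next statement bounds how much a hidden cut can gain.

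**Corollary 4.1 (A rise requires stretching).** *Assume (A1)–(A3), and let $S=\max_{m<L}\|J_{0,m}(X)\|$. With probability at least $1-\varepsilon$, for all $N,\ell\ge1$,*

$$
\frac{e_N(J_{0,L})}{MS}\le r_N(X)\le e_N(J_{0,L}),
\qquad
r_{\ell N}(X)\le MS\,\ell^{-1/d}\,r_N(X).
$$

If the radius decays as it would in dimension $d'>d$ over a sample-size ratio $\ell$, some layer must stretch a tangent vector by at least $\ell^{1/d-1/d'}/M$. Without large stretching, the end-to-end Jacobian determines the target. With it, any integer profile is possible.

**Proposition 4.2 (Every integer profile occurs).** *Fix $\mu$ satisfying (A1) and positive integers $q_1,\dots,q_w$. Let $n=n_0^2\to\infty$. There are clipped-ReLU networks satisfying (A2)–(A3), with fixed width, fixed $K$, depth $L=O(\log n)$ and $\delta=L^{-2}$, that have $w$ successive marked layers with the following property. At the $a$th marked layer, both estimators in (3) converge in probability to $q_a$. Every layer has Hausdorff dimension at most $d$.*

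A linear change of coordinates with condition number $\gamma$ changes $1/\widehat d$ by at most $\log\gamma/\log\ell$; for $\widehat d_{\rm dec}$, this follows from identity (11) below. These profiles therefore survive every such change with $\gamma=n^{o(1)}$. The linear rise and fall of Anonymous (2026), by comparison, can be undone by maps of bounded condition number.

**Remark 4.3 (The perturbation is needed).** Without noise, the construction in Appendix C keeps all of its channels equal. For uniform data on a circle and $q_1=2$, the first marked layer lies on a segment, so $R_1=O_{\mathbb P}(1/n)$. Its cut radius is of order $n^{-1/2}$. Theorem 3.1(a) then fails with any factor polynomial in depth.

## 5 Related work

Anonymous (2026) proves asymptotically exact laws for pooled TwoNN at a single sample size on Gaussians and spheres. We take from that paper the view of TwoNN as a spectral count at a sample-selected scale. Schulte & Rügamer (2026) prove that population dimension is nonincreasing across layers, and they relate the observed curves empirically to spectral entropy. Doimo et al. (2020) measure how neighborhoods change across layers. Theorem 3.1(c) ties one such change to Jacobian spectra. Poole et al. (2016) study stretching in random networks, and Storm et al. (2024) compute finite-time Lyapunov exponents in trained ones. Our example uses the familiar tent-map construction (Telgarsky, 2016).

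The closest mathematical precedents concern attractors. Kaplan & Yorke (1979) conjectured a dimension formula in terms of Lyapunov exponents, and Douady & Oesterlé (1980) proved singular-value upper bounds. Ledrappier & Young (1988) established the formula for iid random diffeomorphisms under nondegeneracy conditions. Equation (1) contains that formula. If $s_j(J_{k,L})=e^{(L-k)\lambda_j}$, with $\lambda_1>0>\sum_j\lambda_j$ and $L$ large, the minimum over hidden cuts has order $N^{-1/d_{\rm KY}}$, where $d_{\rm KY}$ is the Kaplan–Yorke dimension. A trained network has finitely many unrelated layers, and so has neither an invariant measure nor limiting exponents. Theorem 3.1 treats that setting at individual inputs and finite sample sizes, and it allows singular layers.

Randomizing a displacement at the level where two trajectories separate is the transversality method for self-affine sets (Falconer, 1988; Jordan et al., 2007). Gu & Miao (2023) use it for nonautonomous contracting systems. Our tube estimates play the role of the volume lemma of Bowen & Ruelle (1975), without uniform hyperbolicity. Polynomial bounds on the triangular factors of a perturbed matrix are due to Sankar et al. (2006). We use such factors to control long products. The appendix proves all the estimates needed.

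## 6 Scope and limitations

The laws concern the perturbed network and its own Jacobians. A sensitive network can change appreciably under a small perturbation. The perturbation is dense, so it does not preserve convolutional weight sharing. Attention, normalization layers and exponentially saturating activations are outside (A2).

Theorem 3.2 averages over subsample sizes or uses widely separated neighbor orders. We do not prove a law for TwoNN at one sample size. The exponents in $M$ are not optimized, and in the worst case $n_0\ge M\mathcal N$ requires exponentially many samples in the width. The results therefore do not calibrate estimates at common benchmark sizes, and they do not replace the sharp Gaussian laws at coarse resolution. We report no experiments.

## A Products of perturbed Jacobians

A quantity is *polynomial* if it is at most $\Pi^C$ for an absolute constant $C$. We choose polynomial quantities in the order $H,\Gamma,1/\theta,1/\eta,1/\rho_1,1/\rho,1/\sigma,M$. Balls are closed, and $s_{D+1}=0$.

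### A.1 Joining two matrices

Fix a measurable choice of singular value decompositions $P=U_PS_PV_P^\top$. Call $A$ *$H$-generic for $(P,Q)$* if $\|A\|\le H$ and every leading principal submatrix of $V_P^\top AU_Q$ has an inverse of norm at most $H$.

**Lemma A.1 (Joining).** *Let $H\ge2D$, and put $\Gamma=H^C$ for a sufficiently large absolute $C$. Suppose $A$ is $H$-generic for $(P,Q)$, and let $A',A''$ be within $1/(2H)$ of $A$ in operator norm. Then:*

*(i) $\Gamma^{-1}s_j(P)s_j(Q)\le s_j(PA'Q)\le\Gamma s_j(P)s_j(Q)$ for all $j$.*

*(ii) $PA''Q=(I+E)PA'Q(I+E')$, where $\|E\|,\|E'\|\le\Gamma\|A''-A'\|$.*

*(iii) If $s_i(P)>0$, then $|Qv|\le\Gamma\{|PA'Qv|/s_i(P)+s_i(Q)|v|\}$ for all $v$.*

*Proof.* Both $A'$ and $A''$ are $2H$-generic. Factor $G=V_P^\top A'U_Q$ as $\mathsf L\mathsf U$, with $\mathsf L$ unit lower triangular and $\mathsf U$ upper triangular. Let $G_{[a]}$ be the leading $a\times a$ block.

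Column $a$ of $\mathsf L$ is the last column of $G_{\cdot,[a]}G_{[a]}^{-1}$. Row $a$ of $\mathsf L^{-1}$ is $(-G_{a,[a-1]}G_{[a-1]}^{-1},1,0,\dots,0)$. Also $\mathsf U=\mathsf L^{-1}G$ and $\mathsf U^{-1}=G^{-1}\mathsf L$. These four matrices therefore have Frobenius norm $H^{O(1)}$. The same formulas show that the factors $\mathsf L'',\mathsf U''$ for $A''$ differ from $\mathsf L,\mathsf U$ by at most $H^{O(1)}\|A''-A'\|$.

Choose $t_c\in[0,1]$ with $s_{c+1}(P)=t_cs_c(P)$. For lower triangular $Z$, define $Z^\flat_{ab}=Z_{ab}\prod_{c=b}^{a-1}t_c$. Then $S_PZ=Z^\flat S_P$. The map $Z\mapsto Z^\flat$ is linear and multiplicative, fixes $I$, and does not increase Frobenius norm. For upper triangular $Z$, the analogous map satisfies $ZS_Q=S_QZ^\sharp$. Hence

$$
PA'Q=U_P\,\mathsf L^\flat\,(S_PS_Q)\,\mathsf U^\sharp\,V_Q^\top,
$$

where $\mathsf L^\flat$, $\mathsf U^\sharp$ and their inverses have norm $H^{O(1)}$. This proves (i).

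For (ii), take $E=U_P(\mathsf L''\mathsf L^{-1}-I)^\flat U_P^\top$ and $E'=V_Q(\mathsf U^{-1}\mathsf U''-I)^\sharp V_Q^\top$.

For (iii), put $\xi=\mathsf U^\sharp V_Q^\top v$. Then $|Qv|=|\mathsf U^{-1}S_Q\xi|$. Splitting the coordinates at $i$ gives

$$
|S_Q\xi|\le\frac{|S_PS_Q\xi|}{s_i(P)}+s_i(Q)|\xi|.
$$

Finally, $|S_PS_Q\xi|\le H^{O(1)}|PA'Qv|$ and $|\xi|\le H^{O(1)}|v|$. ∎

### A.2 Regular trajectories

Call a trajectory *regular from layer $k$* if both conditions below hold.

- For $m\ge\max(k,1)$, every coordinate of $u_m$ has absolute value at most $H$ and is at least $1/H$ from the kinks of its activation.
- Whenever $k\le p<m\le q\le L$, the matrix $A_m$ is $H$-generic for $(J_{m,q},J_{p,m-1})$.

For $k\ge1$, this property depends only on $u_k$ and the parameters of later layers. *Regular* means regular from layer $0$, and implies regularity from every layer.

**Lemma A.2 (Typical anchors are regular).** *For a polynomial $H\ge2D$, the trajectory of $X$ is regular with probability at least $1-\varepsilon/4$.*

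*Proof.* Given $X$ and the earlier layers, each coordinate of $u_m$ is Gaussian. Its mean and standard deviation are polynomially bounded, and its standard deviation is at least $\delta$. A union bound handles the first condition. Markov's inequality for the Frobenius norm handles $\|A_m\|\le H$.

Now condition on $X,u_1,\dots,u_L$, which fixes all $h_m$ and $B_m$. Replacing the variables $b_m$ by $u_m$ has unit Jacobian. The joint density then shows that the rows of $A_1,\dots,A_L$ are conditionally independent Gaussians. A row of $A_m$ has precision matrix at most $\delta^{-2}(I+h_{m-1}h_{m-1}^\top)$. In conditional law, we can therefore write

$$
A_m=A_m^\circ+\delta_0G_m,\qquad \delta_0=\frac{\delta}{\sqrt{1+K^2D}}, \tag{6}
$$

where $G_m$ has standard Gaussian entries and is independent of $A_m^\circ$ and the other weight matrices.

Condition also on $A_m^\circ$ and those other matrices. This fixes $J_{m,q}$ and $J_{p,m-1}$. Each relevant $j\times j$ block is now a fixed matrix plus $\delta_0$ times a standard Gaussian matrix. The distance of a given row from the span of the others is below $t$ with probability at most $t/\delta_0$. If all these distances are at least $t$, the inverse has norm at most $\sqrt j/t$. The block therefore fails with probability at most $D^{3/2}/(\delta_0H)$. There are at most $L^3D$ blocks. ∎

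### A.3 Stability without a loss at each layer

Put $\theta=1/(100H^2)$ and $\eta=\theta/(16L\Gamma H)$. A *perturbed product* $\widetilde J_{p,q}$ is obtained from $J_{p,q}$ by replacing each $B_m$ with $(I+E_m)B_m$, where $\|E_m\|\le\eta$.

**Lemma A.3 (Two-sided stability).** *On a trajectory regular from $k$, every perturbed product with $k\le p\le q\le L$ satisfies*

$$
\widetilde J_{p,q}=(I+E)J_{p,q}(I+E'),\qquad\|E\|,\|E'\|\le\theta.
$$

*Proof.* Put $\beta=4\Gamma H\eta$. We prove the bound $(1+\beta)^t-1$, simultaneously for all intervals, by induction on the number $t$ of nonzero $E_m$ in the interval. Since $t\le L+1$, this bound is at most $4L\beta=\theta$. The case $t=0$ is immediate.

Choose a nonzero $E_m$, and let $\widehat J$ denote the products with this one matrix set to zero. It suffices to show that $\widetilde J_{p,q}$ equals $\widehat J_{p,q}$ multiplied on each side by a matrix within $\beta$ of $I$. This is clear if $m=q$.

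If $m<q$, put $P=J_{m+1,q}$ and $Q=J_{p,m}$. By induction,

$$
\widehat J_{m+1,q}=W_1PW_2,\qquad\widehat J_{p,m}=W_3QW_4,\qquad\|W_i-I\|\le\theta.
$$

Thus $\widehat J_{p,q}=W_1PA'QW_4$ and $\widetilde J_{p,q}=W_1PA''QW_4$, where

$$
A'=W_2A_{m+1}W_3,\qquad A''=W_2A_{m+1}(I+E_m)W_3.
$$

Both matrices are within $5\theta H<1/(2H)$ of $A_{m+1}$, and $\|A''-A'\|\le2H\eta$. Lemma A.1(ii) gives two errors of norm at most $2\Gamma H\eta$. Conjugating them by $W_1$ and $W_4$ at most doubles their norms. ∎

### A.4 Nonlinear trajectories in a tube

Fix a trajectory regular from $k$, and put $\rho_1=\eta/(2KH)$. We start a second trajectory at layer $k$.

- If $k=0$, let $\mathcal E=T_x$ and $h_0'(v)=\chi_x(v)$.
- If $k\ge1$, let $\mathcal E=\mathbb R^D$ and $h_k'(v)=\varphi_k(u_k+v)+o$, where $o$ is a fixed offset.

For $k=0$ we set $o=0$. Propagate $h_k'(v)$ through the later layers, and write $\Delta_m(v)=h_m'(v)-h_m$. The *tube* is the open set

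$$
\mathcal T=\{v\in\mathcal E:|v|<\rho_1,\ |\Delta_m(v)|<\rho_1\text{ for }k\le m<L\}.
$$

Within the tube, every preactivation moves by less than $H\rho_1=\eta/(2K)$, so it crosses no kink. By (A2), each slope changes by a factor between $e^{-\eta/2}$ and $e^{\eta/2}$. Apply the mean value theorem coordinatewise, and use (A1) at layer $0$. For $v,w\in\mathcal T$, we obtain

$$
\Delta_m(v)-\Delta_m(w)=\widetilde J_{k,m}(v-w),\qquad k\le m\le L, \tag{7}
$$

with one choice of $E_k,\dots,E_L$, depending on $v$ and $w$. The map $\Delta_L$ is $C^1$ on $\mathcal T$, and its derivative is also a perturbed product. If $o=0$, we may take $w=0$, for which every $\Delta_m$ vanishes.

Write $s_p=s_p(J_{k,L})$, and fix $j$ no larger than the rank of $J_{k,L}$. Let $U,V$ contain its first $j$ left and right singular vectors. The columns of $V$ lie in the range of $B_k$, hence in $\mathcal E$. Write

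$$
v=V\alpha+\zeta,\quad V^\top\zeta=0,\qquad y=U^\top\Delta_L(v).
$$

When $j=0$, the variables $\alpha$ and $y$ are absent.

**Lemma A.4 (Tube coordinates).** *For fixed $\zeta$, the map $\alpha\mapsto y$ is injective on the corresponding slice of $\mathcal T$. Its Jacobian determinant is within a factor $2$ of $s_1\cdots s_j$. If $o=0$, then on $\mathcal T$,*

$$
|\alpha|\le\frac{2|y|}{s_j}+3\theta|v|,
\qquad
|\Delta_L(v)|\le2(|y|+s_{j+1}|v|). \tag{8}
$$

*Proof.* Write $J_{k,L}=U\Sigma V^\top+J_\perp$, where $\Sigma=\operatorname{diag}(s_1,\dots,s_j)$, $U^\top J_\perp=0$ and $\|J_\perp\|=s_{j+1}$. Take $E,E'$ from Lemma A.3, and put $W=I_j+U^\top EU$. Then

$$
U^\top\widetilde J_{k,L}
=W\Sigma\,(V^\top+\Sigma^{-1}W^{-1}U^\top EJ_\perp)(I+E')
=W\Sigma(V^\top+Z),
$$

with $\|Z\|\le3\theta$ because $s_{j+1}\le s_j$. Since $\theta\le1/(100D)$, the matrix $U^\top\widetilde J_{k,L}V=W\Sigma(I_j+ZV)$ is invertible, with determinant within a factor $2$ of $\det\Sigma$. Equation (7) now gives injectivity, and the derivative gives the Jacobian bound.

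If $o=0$, then $y=W\Sigma(\alpha+Zv)$, which gives the first inequality. For the second, put $z=J_{k,L}(I+E')v$, so that $\Delta_L=(I+E)z$. Then

$$
|z|\le|U^\top z|+(1+\theta)s_{j+1}|v|\le|y|+\theta|z|+(1+\theta)s_{j+1}|v|.
$$

Rearrange, and use $|\Delta_L|\le(1+\theta)|z|$. ∎

## B The minimum-cut radius law

### B.1 A candidate cannot beat its entry cut

Choose $C_1$ so that $\rho\le\rho_1/\{K\sqrt D(2+H)^3\}$. Consider an active coordinate $u$ of a regular trajectory. Its activation is nondecreasing, and has slope at least $K^{-1}(2+H)^{-3}$ within distance $\rho_1$ of $u$. Hence

$$
|\varphi(u')-\varphi(u)|<\rho\quad\Longrightarrow\quad|u'-u|<\rho_1/\sqrt D. \tag{9}
$$

**Proposition B.1 (Entry bound).** *For a sufficiently large polynomial $M$, independent $X,Y\sim\mu$, and every $N\ge1$,*

$$
\mathbb P\left[X\text{ is regular},\ |h_L(Y)-h_L(X)|<\frac{e_N\{J_{\kappa(X,Y),L}(X)\}}M\right]\le\frac{\varepsilon}{4N}.
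$$

*Proof.* We bound the part of the event with $\kappa=k$, requiring only regularity from $k$. Put $r=e_N(J_{k,L})/M$. If $r=0$, the event is empty. Otherwise choose a maximizing $j\ge1$ in (1). By Lemma A.4, for every offset and every $\zeta$,

$$
\operatorname{vol}_j\{\alpha:V\alpha+\zeta\in\mathcal T,\ |\Delta_L|<r\}
\le\frac{2(2r)^j}{s_1\cdots s_j}=\frac2N\left(\frac2M\right)^j. \tag{10}
$$

*Case $k=0$.* Condition on $X$ and the network. On the event, $Y=\chi_X(v)$ with $|v|<\rho$ and $v\in\mathcal T$. In this chart, $\mu$ has density at most $(2K)^d$. Integrate (10) over $\zeta$. Since $4K\rho\le1$, the probability is at most

$$
(2K)^d(2\rho)^{d-j}\,\frac2N\left(\frac2M\right)^j\le\frac2N\left(\frac{4K}M\right)^j.
$$

*Case $k\ge1$.* Condition on $X$, $Y$, $u_k(X)$ and the parameters of all layers other than $k$. This determines regularity from $k$, the matrix $J_{k,L}$, and $r,j,U,V$. It also determines $z=h_{k-1}(Y)-h_{k-1}(X)$. The event requires $|z|\ge\rho$.

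Representation (6) holds for $A_k$ under this conditioning too. Thus

$$
u_k(Y)-u_k(X)=A_k^\circ z+\delta_0|z|g,\qquad g\sim\mathsf N(0,I_D).
$$

Split this displacement as $v+v'$, where $v$ is supported on the anchor's active coordinates and $v'$ on the others. Then $h_k(Y)=\varphi_k(u_k+v)+o$, with $o=\varphi_k(u_k+v')-\varphi_k(u_k)$.

Condition further on $A_k^\circ$ and $(I-VV^\top)g$. The columns of $V$ are supported on active coordinates, so this fixes both $o$ and $\zeta$. The remaining variable $\alpha$ has density at most $(\delta_0\rho)^{-j}$.

On the event, $|h_k(Y)-h_k(X)|<\rho$. For $k<L$ this is part of the definition of $\kappa$. For $k=L$ it follows from $r\le K/M\le\rho$. By (9), $|v|<\rho_1$, and so $v\in\mathcal T$. Equation (10) bounds the conditional probability by

$$
\frac2N\left(\frac2{\delta_0\rho M}\right)^j.
$$

For large polynomial $M$, both cases give at most $\varepsilon/\{4(L+1)N\}$, whatever the value of $j\ge1$. Sum over $k$. ∎

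### B.2 A minimizing cut keeps trajectories close

Fix a regular input and $r>0$. Let $k$ be the *largest* minimizer of $\Phi(J_{k,L},r)$. Use the tube at this cut, with $o=0$.

**Lemma B.2 (Endpoint control).** *For $v\in\mathcal T$ and $k\le m<L$,*

$$
|\Delta_m(v)|\le2\Gamma^2\{|v|+|\Delta_L(v)|/r\}.
$$

*Proof.* Put $P=J_{m+1,L}$ and $Q=J_{k,m}$. By the choice of $k$, we have $\Phi(P,r)>\Phi(J_{k,L},r)\ge1$. So the number $i$ of singular values of $P$ above $r$ is positive. Lemma A.1(i) gives

$$
\Phi(P,r)>\prod_{p\le i}\frac{s_p(J_{k,L})}r\ge\Phi(P,r)\left(\frac{s_i(Q)}\Gamma\right)^i.
$$

Hence $s_i(Q)<\Gamma$, while $s_i(P)>r$.

By (7) and Lemma A.3, there are $W_1,\dots,W_4$ within $\theta$ of $I$ such that

$$
\Delta_m=W_3QW_4v,\qquad\Delta_L=W_1P(W_2A_{m+1}W_3)QW_4v.
$$

Apply Lemma A.1(iii) to the vector $W_4v$, with $A'=W_2A_{m+1}W_3$. ∎

**Lemma B.3 (Gaussian mass of a preimage).** *Put $\sigma=\rho_1/(120D\Gamma^2)$. If $v\sim\mathsf N(0,\sigma^2I_{\mathcal E})$, then*

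$$
\mathbb P\{|v|\le3\sigma\sqrt D,\ |\Delta_L(v)|\le r\}\ge\frac1{5\,\Phi(J_{k,L},r)}.
$$

*Proof.* Use Lemma A.4 with $j=\#\{p:s_p>4r\sqrt D\}$. Define

$$
\mathcal C=\{(\zeta,y):|\zeta|\le2\sigma\sqrt D,\ \|y\|_\infty\le\tfrac32\sigma r\},
\qquad
\mathcal S=\{v\in\mathcal T:(\zeta,y)\in\mathcal C\}.
$$

On $\mathcal S$, the first inequality in (8) gives $|\alpha|\le\frac34\sigma+3\theta(|\alpha|+2\sigma\sqrt D)$. Together with the second inequality and Lemma B.2, this yields

$$
|\alpha|\le\sigma,\quad|v|\le3\sigma\sqrt D,\quad|\Delta_L|\le27D\sigma r\le r,\quad|\Delta_m|\le60D\Gamma^2\sigma=\frac{\rho_1}2
$$

for $k\le m<L$. These bounds pass to limit points, which therefore lie in $\mathcal T$. Thus $\mathcal S$ is compact.

By Lemma A.4, $v\mapsto(\zeta,y)$ is a local diffeomorphism on $\mathcal T$. The image of $\mathcal S$ is consequently both closed and relatively open in $\mathcal C$. It contains the origin, and $\mathcal C$ is connected, so the image is all of $\mathcal C$.

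Markov's inequality gives $|\zeta|\le2\sigma\sqrt D$ with probability at least $3/4$. For each such $\zeta$, the slice of $\mathcal S$ maps onto a cube of side $3\sigma r$. Its volume is therefore at least $(3\sigma r)^j/(2s_1\cdots s_j)$. On this slice, the density of $\alpha$ is at least $e^{-1/2}(3\sigma)^{-j}$. Hence

$$
\mathbb P(v\in\mathcal S)\ge\frac{3e^{-1/2}}8\,\frac{r^j}{s_1\cdots s_j}\ge\frac1{5\,\Phi(J_{k,L},r)}.\qquad∎
$$

### B.3 From Gaussian mass to data mass

Lemma B.3 concerns artificial Gaussian inputs at a hidden layer, where the data law may be singular. A packing argument transfers it to the data. Let $\mu_L$ be the law of $h_L(X)$ for a fixed network.

**Proposition B.4 (Ball mass).** *For a sufficiently large polynomial $M$, every network, every $N\ge1$ and every $p>0$,*

$$
\mu\{x\text{ regular}:\mu_L(B(h_L(x),3r_N(x)))<p\}\le15(L+1)\mathcal NNp.
$$

*Proof.* Require $M\ge4H\sqrt D/\sigma$. We build a measure $\nu$ on layer $L$ as a sum of two kinds of terms.

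For each $k\ge1$ and each center $z$ of the cover of $h_{k-1}(\mathcal X)$, draw $u_k$ from $\mathsf N(A_kz+b_k,\sigma^2I)$ and propagate it to layer $L$. Add the resulting probability measure to $\nu$.

Also add the image under $h_L$ of $\sigma^{-d}$ times the volume measure of $\mathcal X$. By (A1), each ball in the cover of $\mathcal X$ contains volume at most $(4/M)^d$. This term has mass at most $\mathcal N$, so $\nu$ has mass at most $(L+1)\mathcal N$.

Fix a regular $x$ and $r>r_N(x)$. By (2), the cut $k$ of Section B.2 satisfies $\Phi(J_{k,L},r)\le N$.

If $k\ge1$, one of our Gaussian means lies within $H/M\le\sigma/(4\sqrt D)$ of $u_k(x)$. On $|v|\le3\sigma\sqrt D$, the density of that Gaussian is at least one third of the density used in Lemma B.3. If $k=0$, the scaled volume has density at least $\sigma^{-d}$ in the graph chart, which exceeds the density used in that lemma. In both cases $\nu(B(h_L(x),r))\ge1/(15N)$. Letting $r\downarrow r_N(x)$ gives

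$$
\nu\{B(h_L(x),r_N(x))\}\ge\frac1{15N}.
$$

Any disjoint family of these balls thus has at most $15(L+1)\mathcal NN$ members.

Now consider the balls belonging to the exceptional inputs in the statement. Their radii are at most $K$. Repeatedly select a ball disjoint from those already selected, with at least half the supremum of the available radii. The process stops because disjoint families have bounded size. Every ball under consideration then meets a selected ball of at least half its radius, so its center lies in the threefold enlargement of that selected ball. Each enlargement has $\mu_L$-mass below $p$. Summing these masses proves the claim. ∎

**Completion of the proof of Theorem 3.1.** Discard the event that $X$ is not regular, which has probability at most $\varepsilon/4$.

The expected number of candidates satisfying the event in Proposition B.1 is at most $n\varepsilon/(4N)=\ell\varepsilon/4$. Except with probability $\varepsilon/4$, fewer than $\ell$ candidates satisfy it. Every other candidate is at distance at least $r_N(X)/M$, which proves (a).

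For (b), condition on a network with $N\ge M\mathcal N$, and set

$$
p=\frac{16}{\varepsilon N},\qquad N'=\frac{\varepsilon^2N}{960(L+1)\mathcal N}.
$$

Require $M\ge2880(L+1)/\varepsilon^2$, so that $N'\ge1$. Apply Proposition B.4 with $N'$. Outside a set of regular anchors of mass $\varepsilon/4$, the ball of radius $3r_{N'}(X)$ has mass at least $p$.

The number of candidates in that ball is binomial, with mean at least $16\ell/\varepsilon$. By Chebyshev's inequality, it is below $\ell$ with probability at most $\varepsilon/4$. Otherwise, (2) gives

$$
R_\ell\le3r_{N'}(X)\le M\,r_{N/\mathcal N}(X)\le M\mathcal N\,r_N(X).
$$

When $\ell=1$, no candidate satisfies the event in Proposition B.1. A nearest neighbor therefore has $e_n(J_{\kappa,L})\le MR_1$, and (c) follows from (b). The four failure probabilities sum to at most $\varepsilon$. ∎

## C Pooled estimators and layerwise profiles

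**Proof of Theorem 3.2.** Let $a_m$ be the log nearest-neighbor distance, averaged over all anchors and all sets of $m$ other sample points. Delete one of these $m$ candidates uniformly at random. With probability $1/m$ the deleted point is the nearest, and the second nearest replaces it. Hence $a_{m-1}-a_m=\tau_m/m$, and

$$
\frac{\log\ell}{\widehat d_{\rm dec}}=a_{n_0}-a_n. \tag{11}
$$

By (3), (4) and (11), it suffices to bound the average of $|\xi|$, where $\xi=\log\{R/r_N(X_i)\}$, in three families:

- first neighbors among $n$ candidates, with $N=n$;
- first neighbors among $n_0$ candidates, with $N=n_0$;
- $\ell$th neighbors among $n$ candidates, with $N=n_0$.

Each term has the distribution considered in Theorem 3.1. Put $\varepsilon'=c\varepsilon/\Lambda^2$.

For the negative part, apply Theorem 3.1(a) with failure probability $\varepsilon'e^{-t}$. This gives

$$
\mathbb P\{R<r_Ne^{-C_2t}/M\}\le\varepsilon'e^{-t},\qquad t\ge0.
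$$

In particular, $R>0$ almost surely when $r_N>0$, so all the logarithms are finite under (5). Integration gives $\mathbb E[(-\xi-\log M)_+;\,r_N>0]\le C_2\varepsilon'$. By Markov's inequality, outside an event of probability $C_2\varepsilon'$, condition (5) implies that the average of $\xi_-$ is at most $\log M+1$.

For the positive part, let $f$ be the fraction of terms for which $n_0\ge M\mathcal N$ but $R>M\mathcal Nr_N$. Theorem 3.1(b) gives $\mathbb Ef\le\varepsilon'$. Thus $f\le\Lambda^{-2}$ except with probability $c\varepsilon$.

Every term satisfies $\xi\le\log(2K\sqrt D)+|\log r_n(X_i)|$, and all anchors have equal weight. Under (5), Cauchy–Schwarz bounds the average of $\xi_+$ by

$$
\log(M\mathcal N)+\log(2K\sqrt D)+\Lambda\sqrt f\le C\log(M\mathcal N).
$$

For small enough $c$, a union bound over the three families completes the proof. No independence between anchors was used. ∎

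**Proof of Corollary 4.1.** On a regular trajectory, apply Lemma A.1(i) to $J_{0,L}=J_{k,L}A_kJ_{0,k-1}$. It gives $s_j(J_{0,L})\le\Gamma S\,s_j(J_{k,L})$ for every $k\ge1$. Since $S\ge1$ and $M\ge\Gamma$, the first assertion follows. The rank of $J_{0,L}$ is at most $d$, so $e_{\ell N}(J_{0,L})\le\ell^{-1/d}e_N(J_{0,L})$. This gives the second assertion. ∎

**Proof of Proposition 4.2.** Use $\varphi(t)=\min\{\max(t,0),6\}$, and give unused neurons the zero activation. The map

$$
t\longmapsto\varphi\{\tfrac32\varphi(t)-3\varphi(t-3)\}
$$

sends $[1,5]$ into $[3/2,9/2]$ with slopes $\pm3/2$. Applying it to each of $q$ channels takes two layers, of widths $2q$ and $q$. Call this pair of layers a *fold*.

The mean network has $w$ blocks. The first layer of block $a$ copies the first coordinate of the preceding layer into $q_a$ channels. For $a=1$, it also rescales that coordinate affinely into $[2,4]$. The block then applies $T=\lceil\log n/\log(3/2)\rceil$ folds, and its last layer is marked. Give every parameter standard deviation $L^{-2}$.

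With probability tending to one, all parameter perturbations are $O(L^{-2}\sqrt{\log L})$. Work on this event. The narrow layers then stay in $[1,5]^{q_a}$. The Jacobian of each fold is $3/2$ times a diagonal sign matrix, up to an error $o(1/L)$. A product of $t\le T$ folds therefore has all $q_a$ singular values at least $(3/2)^t/2$.

Consider the $a$th marked layer and $N\in\{n_0,n\}$. There are three kinds of cut.

- The last cut has $e_N=N^{-1/q_a}$.
- Every cut within block $a$ has $s_{q_a}\ge1/2$, so $e_N\ge N^{-1/q_a}/2$. At a wide layer, this uses that the $q_a$ neurons computing $\varphi(t)$ are always active.
- For an earlier cut, apply Lemma A.1(i) at each of the at most $w$ block entrances. On a regular trajectory, $s_1\ge(2\Gamma)^{-w}(3/2)^T$. Hence $e_N\ge s_1/N\ge(2\Gamma)^{-w}$.

Thus regular anchors satisfy

$$
0\le\log\frac{N^{-1/q_a}}{r_N(X)}\le w\log(2\Gamma).
$$

Lemma A.2 holds at every failure probability. On the small-perturbation event, this logarithm therefore has an exponential tail beyond $O(\log L)$, and second moment $O(\log^2L)$.

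Since $\log\ell=\frac12\log n$ and $L\asymp\log n$, equation (4) gives $d_{\rm cut}\to q_a$ in probability. Take $\varepsilon=1/L$ and $\Lambda=L^2$ in Theorem 3.2. The width is fixed, so $\log(M\mathcal N)=O(\log L)$, and (5) holds with probability tending to one. Both estimators therefore converge to $q_a$.

Each layer is a Lipschitz image of $\mathcal X$, so its Hausdorff dimension is at most $d$. ∎
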